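\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\lECE}{\ell_2\textnormal{-}\mathrm{ECE}}
\newcommand{\lbinECE}{\ell_2\textnormal{-}\mathrm{binECE}}
\newcommand{\rankECE}{\mathrm{rankECE}}
\newcommand{\hatrank}{\widehat{\mathrm{rankECE}}{}}
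\newcommand{\rmd}{\,\mathrm{d}}

\title{Sharp Comparisons of Ranking and Binning for Measuring Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared Expected Calibration Error (ECE) of a classifier cannot be estimated without assumptions, so one works with lower bounds on it that can. Chatterjee and Barber introduced such a bound, the rankECE. They proved that, with $n$ observations, it is at least $B-4K/n$ whenever some partition into $K$ bins has binned ECE equal to $B$. We improve this theorem in two ways. First, we find its sharp form: rankECE is at least $B-a\tanh(B/a)$, where $a=(K+4)/(2(n-3))$. This bound is positive for every $B>0$ and every $K$, and for $B\le 1/4$ it is best possible up to a factor $1+O(1/n+1/K)$. Second, we construct higher-order rank measures that reduce the correction from order $K/n$ to order $K/(n\log n)$, for all partitions at once. They remain lower bounds on the ECE and have unbiased, uniformly consistent estimators. A matching lower bound shows that their correction has the optimal order among all statistics of the same variance.
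\end{abstract}

\section{Introduction}

A predicted probability is useful for decisions only if it can be taken at face value. For a label $Y\in\{0,1\}$, features $X\in\mathcal X$ and a pretrained model $f:\mathcal X\to[0,1]$, write $Z=f(X)$. The model is calibrated if
\begin{equation}\label{eq:calib}
\E[Y\mid Z]=Z\quad\text{almost surely.}
\end{equation}
Departures from \eqref{eq:calib} are usually measured by grouping the predictions into bins, and the answer depends on the bins. Chatterjee and Barber \cite{CB} showed that a single statistic, built from the ranks of the predictions, captures nearly all the miscalibration that \emph{any} moderate number of bins could reveal. This paper determines how much their statistic can miss, and how much every statistic must miss.

\subsection{Background and Related Works}

Let $r(z)=\E[Y\mid Z=z]-z$ be the residual function. The target is
\[
\lECE(f)=\E[r(Z)^2].
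\]
It has no estimator that is consistent uniformly over distributions; see \cite{ABB,Lee} and \cite[Remark 3.2]{CB}.

\subsubsection{Binned and rank approximations to ECE}

For a partition of $[0,1]$ into intervals $\cB_1,\dots,\cB_K$, the binned error is
\[
\lbinECE(f)=\sum_{j=1}^K\P(Z\in\cB_j)\,\E[Y-Z\mid Z\in\cB_j]^2 .
\]
It is at most $\lECE(f)$, and it can vanish for a miscalibrated model \cite{Kumar}. The measure $\rankECE(f)$ of \cite{CB}, recalled in Section~\ref{sec:def}, is the expected average product of residuals that are adjacent when $n$ observations are sorted by $Z$. It lies between $0$ and $\lECE(f)$, it vanishes only under \eqref{eq:calib} when $n\ge4$, and it can be estimated at rate $n^{-1/2}$. The main comparison in that work \cite[Theorem 4.1]{CB} is that, for every partition into $K$ intervals,
\begin{equation}\label{eq:CB}
\rankECE(f)\ge\lbinECE(f)-\frac{4K}{n}.
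\end{equation}
To our knowledge this is the strongest such comparison in the literature. It gives no information when $\lbinECE(f)\le 4K/n$, and in particular when $K\ge n/4$.

\subsubsection{Other approaches and related techniques}

Berta et al.\ \cite{Berta} also estimate a lower bound on the ECE. For squared error, their gap is the mean squared error of a fitted recalibration map, so it is small only when $r$ can be learned. Ciosek et al.\ \cite{Ciosek} give upper confidence bounds on the $\ell_1$ error under bounded variation or smoothness. Lee et al.\ \cite{Lee} give minimax tests under H\"older smoothness.

Several of our tools come from other problems. Randomly shifted bins were used for calibration in \cite{Blasiok}. Writing a convex kernel as a mixture of triangular ones underlies P\'olya's criterion and the random binning features of \cite{RR}. The minorant of the Poisson kernel that we use is a known extremal function of Beurling--Selberg type \cite{CCM}, and we apply it in the manner of linear programming bounds for energy \cite{CK}. Signed combinations of lagged statistics remove the effect of well-separated jumps in fixed-design variance estimation \cite{MS,HNX}; our bins need no such separation. The gain from $n$ to $n\log n$ is familiar from the estimation of entropy and of unseen species \cite{VV,JVHW,WY,OSW}. Our lower bound adapts the moment-matching priors of \cite{WY} and combines them with a Cram\'er--Rao type argument; see \cite{DS} for other bias--variance lower bounds.

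\subsection{Our Contributions}

We prove three results, none of which restricts the distribution of $(Y,Z)$.
\begin{enumerate}
\item \emph{The sharp form of \eqref{eq:CB}} (Theorem~\ref{thm:tanh}). With $B=\lbinECE(f)$,
\[
\rankECE(f)\ge B-a\tanh(B/a),\qquad a=\frac{K+4}{2(n-3)}.
\]
For each $B\le1/4$ the right-hand side is asymptotically the least possible value of $\rankECE(f)$, however $n$ and $K$ tend to infinity.
\item \emph{A correction of smaller order} (Theorem~\ref{thm:order}). We define measures $\rankECE^{(m)}$, with $\rankECE^{(0)}=\rankECE$, for which $4K/n$ is replaced by $(K+4)/(2n_m)$, where $n_m=n+\frac25m(n-m-4)$. For $m$ a small multiple of $\log n$, the correction is $O(K/(n\log n))$ and the measure can still be estimated at a polynomial rate.
\item \emph{Optimality among all statistics} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). For $K\ge3$ and standard deviation $\vep\in[3/\sqrt n,1]$, the smallest possible correction is of order $\min\{1,K/(n\log(e+n\vep^2))\}$.
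\end{enumerate}

Section~\ref{sec:def} defines the measures, and Section~\ref{sec:prop} shows that each is an average of binned errors over random grids. Section~\ref{sec:compare} contains the three results above. Proofs are in the appendices.

\section{A Family of Rank Measures for Calibration}\label{sec:def}

Let $(Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(Y,Z)$. Let $\pi$ be the permutation that sorts the $Z_i$ increasingly, with ties broken by independent uniform variables $V_i$ as in \cite[Appendix F]{CB}. For $1\le\ell<n$, define the statistic at lag $\ell$ by
\[
\widehat C_\ell=\frac1n\sum_{i=1}^{n-\ell}\big(Y_{\pi(i)}-Z_{\pi(i)}\big)\big(Y_{\pi(i+\ell)}-Z_{\pi(i+\ell)}\big).
\]
The measure of \cite{CB} is $\rankECE(f)=\E[\widehat C_1]$.

Ideally we would multiply two independent residuals at the same prediction, which corresponds to lag zero. We extrapolate toward that value from the first few lags. Fix an integer $m\ge0$ with $n\ge2m+4$. For $0\le j\le m$ and $0\le s\le2m$, put
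\[
c_j=(-1)^j\frac{\binom mj\binom{n-m-4}{j}}{\binom{j+4}{4}},\qquad
b_s=\binom{n-4}{s}^{-1}\sum_{\substack{0\le i,j\le m\\ i+j=s}}c_ic_j .
\]
Define the \emph{effective sample size} $n_m$ and a normalizing constant by
\begin{equation}\label{eq:nm}
n_m=n+\frac{2m(n-m-4)}{5}\ \ge\ \frac{(m+3)n}{5},\qquad
\Gamma=\frac{n}{n_m}\cdot\frac{\binom{m+4}{4}\binom{n-m}{4}}{\binom n4}.
\end{equation}
The rank statistic of order $m$ is
\[
\hatrank^{(m)}(f)=\sum_{\ell=1}^{2m+1}w_\ell\,\widehat C_\ell,\qquad
w_\ell=\Gamma\sum_{s=\ell-1}^{2m}(s-\ell+2)\,b_s,
\]
and $\rankECE^{(m)}(f)$ is its expectation. The weights depend only on $n$ and $m$. For $m=0$ the only weight is $w_1=1$. For $m=1$ the weights tend to $(11,-6,2)/7$ as $n\to\infty$, and $n_1=7n/5-2$. Proposition~\ref{prop:rep} will explain this choice. We first record that the measure can be estimated without assumptions.

\begin{proposition}\label{prop:conc}
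Let $W_m=(4m+3)\binom{m+4}{4}9^m$, so that $W_m\le3e^{5m}$. For every $f$, the variance of $\hatrank^{(m)}(f)$ is at most $W_m^2/n$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\big|\hatrank^{(m)}(f)-\rankECE^{(m)}(f)\big|\le W_m\sqrt{\frac{2\log(2/\delta)}{n}}.
\]
\end{proposition}

\section{Properties of $\rankECE^{(m)}$}\label{sec:prop}

\subsection{$\rankECE^{(m)}$ as an average over random grids}

Let $F^{-1}$ be the quantile function of $Z$. Set $g(u)=r(F^{-1}(u))$ for $u\in(0,1)$, and $g=0$ on the rest of $\R$. Then $\lECE(f)=\|g\|^2$, where $\|\cdot\|$ is the norm of $L^2(\R)$. For an even integrable kernel $\kappa$ and for $h>0$, write
\[
Q(\kappa)=\iint g(x)g(y)\kappa(y-x)\rmd x\rmd y,\qquad \tau_h(t)=\frac{(h-|t|)_+}{h^2}.
\]
Cut $\R$ into cells of length $h$ with a uniformly random offset, and let $\Pi_hg$ be obtained by averaging $g$ over each cell. Two points $x,y$ share a cell with probability $h\tau_h(y-x)$, so
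\begin{equation}\label{eq:grid}
Q(\tau_h)=\E\|\Pi_hg\|^2 .
\end{equation}
Thus $Q(\tau_h)$ is the mean binned error of $g$ over shifted quantile bins of mass $h$. These bins depend on the unknown $F$. For a suitable \emph{random} $h$, however, the average has an unbiased estimator.

\begin{proposition}\label{prop:rep}
Let $p(h)=\sum_{j=0}^mc_jh^j(1-h)^{m-j}$. Let $H$ have density proportional to $h^2(1-h)^{n-4-2m}p(h)^2$ on $(0,1)$. Then, for every $f$,
\[
\rankECE^{(m)}(f)=\E[Q(\tau_H)].
\]
Moreover, $\E[H]=3/n_m$ and $\E[H^2]=4\E[H]/(n+1)$.
\end{proposition}

For the original $\rankECE$, $H$ has the $\mathrm{Beta}(3,n-3)$ distribution. In general $p$ is a Jacobi polynomial. The factor $p^2$ moves $H$ toward finer grids, and it keeps the mixture nonnegative although the weights $w_\ell$ are signed.

\subsection{$\rankECE^{(m)}$ as an approximation to $\lECE$}

The representation carries Propositions 3.1 and 3.3 and Theorem 3.1 of \cite{CB} over to every order. Below, $\|r\|_{\mathrm{TV}}$ is the total variation of $r$ on $[0,1]$.

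\begin{proposition}\label{prop:basic}
For $n\ge2m+4$ and every $f$:
\begin{itemize}
\item[(a)] $0\le\rankECE^{(m)}(f)\le\lECE(f)$;
\item[(b)] $\rankECE^{(m)}(f)=0$ if and only if \eqref{eq:calib} holds;
\item[(c)] $\lECE(f)-\rankECE^{(m)}(f)\le(\|r\|_{\mathrm{TV}}+1)/n_m$.
\end{itemize}
\end{proposition}

\section{Comparing $\rankECE$ and $\lbinECE$}\label{sec:compare}

In this section a \emph{$K$-partition} is any partition of $[0,1]$ into $K$ intervals. All the quantities depend only on the law of $(Y,Z)$, and statements of sharpness range over such laws (take $X=Z$). Both of our improvements start from a comparison at a single grid size.

\begin{lemma}\label{lem:grid}
For every $f$, every $K$-partition and every $h>0$,
\[
Q(\tau_h)\ge\lbinECE(f)-\frac{(K+4)h}{6}.
\]
\end{lemma}

\subsection{The sharp comparison for $\rankECE$}

\begin{theorem}\label{thm:tanh}
Let $n\ge4$, $K\ge1$ and $a=\dfrac{K+4}{2(n-3)}$.
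\begin{itemize}
\item[(a)] For every $f$ and every $K$-partition, with $B=\lbinECE(f)$,
\[
\rankECE(f)\ge B-a\tanh(B/a).
\]
\item[(b)] Suppose $n\ge6$, $K\ge3$ and $0<B\le1/4$. There is a sequence of laws with nonatomic $Z$, and of $K$-partitions, along which $\lbinECE(f)\to B$ and
\[
\lim\rankECE(f)\le\left(\frac{n-1}{n-5}\cdot\frac{K+4}{K-2}\right)^2\big(B-a\tanh(B/a)\big).
\]
\end{itemize}
\end{theorem}

When $B\gg K/n$, the bound is close to $B-a$. When $B\ll K/n$, where \eqref{eq:CB} is vacuous, it is close to $B^3/(3a^2)$. So miscalibration on bins much finer than the spacing of the sample is damped by a factor of order $(nB/K)^2$, and never by more. The extremal residual in (b) is a square wave.

\begin{remark}
Put $\theta=\tanh(B/a)$. Since $B/a-\theta\ge\theta^3/3$, part (a) gives $\rankECE(f)\ge a\theta^3/3$. Substituting this into $B\le\rankECE(f)+a\theta$ yields
\[
\lbinECE(f)\le\rankECE(f)+\big(3a^2\,\rankECE(f)\big)^{1/3}.
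\]
Unlike the bound from \eqref{eq:CB}, this tends to zero with $\rankECE(f)$ when $n$ and $K$ are fixed.
\end{remark}

\subsection{$\rankECE^{(m)}$ as an alternative to $\lbinECE$}

By Theorem~\ref{thm:tanh}(b), $\rankECE$ can lose a constant fraction of the binned error once $K$ is proportional to $n$. Higher orders postpone this loss.

\begin{theorem}\label{thm:order}
Let $n\ge2m+4$. For every $f$, every $K\ge1$ and every $K$-partition,
\[
\rankECE^{(m)}(f)\ge\lbinECE(f)-\frac{K+4}{2n_m}.
\]
For even $K$, the supremum of $\lbinECE(f)-\rankECE^{(m)}(f)$ over laws and $K$-partitions is at least $\big(1-\frac{4K}{n+1}\big)\frac{K+4}{2n_m}$.
\end{theorem}

At $m=0$ this replaces $4K/n$ in \eqref{eq:CB} by $(K+4)/(2n)$, and neither the factor $1/2$ nor the term $4$ can be lowered. Now fix $\rho\in(0,1/2)$ and take $m=\lfloor(\rho/5)\log n\rfloor$. By Proposition~\ref{prop:conc}, the estimator has standard deviation at most $3n^{\rho-1/2}$. By \eqref{eq:nm},
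\begin{equation}\label{eq:nlogn}
\lbinECE(f)-\frac{13(K+4)}{\rho\,n\log n}\ \le\ \rankECE^{(m)}(f)\ \le\ \lECE(f).
\end{equation}
This choice of $m$ does not depend on $K$, on the partition, or on the distribution.

\subsection{A limit for all calibration measures}

The next result applies to every statistic, whether or not it is based on ranks.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. Let $n\ge1$, $K\ge3$, $0<\vep\le1$ and $S\ge0$. Let $T$ be a function of $n$ independent observations such that
\[
\Var(T)\le\vep^2\qquad\text{and}\qquad \lbinECE(f)-S\le\E[T]\le\lECE(f)+S
\]
for every law with nonatomic $Z$ and every $K$-partition. Then
\[
S\ge c\min\left\{1,\frac{K}{n\log(e+n\vep^2)}\right\}.
\]
\end{theorem}

Define $S^*(n,K,\vep)=\inf_T\sup\{\lbinECE(f)-\E[T]\}$. Here the supremum is over laws and $K$-partitions. The infimum is over statistics, possibly randomized, that satisfy $\E[T]\le\lECE(f)$ and $\Var(T)\le\vep^2$ under every law.

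\begin{corollary}\label{cor:minimax}
For $K\ge3$ and $3/\sqrt n\le\vep\le1$, up to universal constants,
\[
S^*(n,K,\vep)\asymp\min\left\{1,\frac{K}{n\log(e+n\vep^2)}\right\}.
\]
The statistic $\hatrank^{(m)}(f)$ with $m=\lfloor\frac15\log(\vep\sqrt n/3)\rfloor$ attains this order for all $K$ at once.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} also covers measures with no unbiased estimator. Suppose a measure always lies between $\lbinECE(f)-S_n$ and $\lECE(f)$, for all $K_n$-partitions, and has an estimator with root mean squared error at most $\vep_n$. Apply the theorem to that estimator with $S=S_n+\vep_n$. Together with \eqref{eq:nlogn}, this shows that $S_n\to0$ and $\vep_n\to0$ are jointly achievable if and only if $K_n=o(n\log n)$.
\end{remark}

\section{Discussion}

Viewing $\rankECE$ as an average of binned errors leads to its sharp comparison with binning, and to rank measures whose correction has the optimal order. The first result applies to the existing statistic at every sample size $n\ge4$. The logarithmic gain in the second is mainly asymptotic, because our variance bound grows geometrically in $m$.

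Three questions remain. We have shown Theorem~\ref{thm:tanh}(a) to be sharp in all regimes only for $B\le1/4$. We have not identified the constant in Corollary~\ref{cor:minimax}. Finally, our worst-case guarantees improve with $m$, but we do not know whether $\rankECE^{(m)}(f)\ge\rankECE(f)$ for each individual law.

\appendix

\section{Proof of Proposition~\ref{prop:conc} and results from Section~\ref{sec:prop}}

\subsection{Proof of Proposition~\ref{prop:conc}}

We first bound the weights. For $0\le i,j\le m$,
\[
\binom{n-m-4}{i}\binom{n-m-4}{j}\le\binom{n-4}{i}\binom{n-4-i}{j}\le2^{i+j}\binom{n-4}{i+j}.
\]
Also $\binom{i+j+2}{2}\le\binom{i+2}{2}\binom{j+2}{2}\le\binom{i+4}{4}\binom{j+4}{4}$, and $\Gamma\le\binom{m+4}{4}$. Hence
\[
\sum_\ell|w_\ell|\le\Gamma\sum_s\binom{s+2}{2}|b_s|\le\Gamma\sum_{i,j}\binom mi\binom mj2^{i+j}\le\binom{m+4}{4}9^m .
\]
Deleting one entry of a list destroys at most $\ell+1$ pairs at lag $\ell$ and creates at most $\ell$. Each product of residuals lies in $[-1,1]$. Replacing one triple $(Y_i,Z_i,V_i)$ is a deletion followed by an insertion, so it changes $\widehat C_\ell$ by at most $2(2\ell+1)/n$. It therefore changes $\hatrank^{(m)}(f)$ by at most $2W_m/n$.

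A function of $n$ independent variables with differences bounded by $d$ has variance at most $nd^2/4$, and it deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(nd^2)}$ \cite{BLM}. This gives both claims. Finally, $W_0=3$ and $W_{m+1}/W_m\le105<e^5$. \qed

\subsection{Proof of Proposition~\ref{prop:rep}}

\paragraph{The mean at each lag.}
Put $U_i=F(Z_i-)+V_i\{F(Z_i)-F(Z_i-)\}$. By \cite[Proposition 2.1]{Ru}, $U_i$ is uniform and $Z_i=F^{-1}(U_i)$ almost surely. Thus $\E[Y_i-Z_i\mid U_i]=g(U_i)$. The $U_i$ are almost surely distinct and are monotone in the lexicographic order of $(Z_i,V_i)$, so $\pi$ sorts them.

Let $\phi_{s,N}(t)=\binom Nst^s(1-t)^{N-s}$. Given $U_i=x<y=U_j$, observations $i$ and $j$ are at lag $\ell$ with probability $\phi_{\ell-1,n-2}(y-x)$. Summing over ordered pairs gives
\begin{equation}\label{eq:lag}
\E[\widehat C_\ell]=\frac{n-1}{2}\int_0^1\!\!\int_0^1g(x)g(y)\,\phi_{\ell-1,n-2}(|y-x|)\rmd x\rmd y .
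\end{equation}

\paragraph{The moments of $H$.}
Let $\beta=n-4-2m$ and $I_s=\int_0^1h^s(1-h)^\beta p(h)^2\rmd h$. Write $(s)_m=s(s+1)\cdots(s+m-1)$. Leibniz's rule and the definition of $c_j$ give the Rodrigues formula
\[
h^4(1-h)^\beta p(h)=\frac1{(5)_m}\frac{\mathrm d^m}{\mathrm dh^m}\big[h^{m+4}(1-h)^{m+\beta}\big].
\]
Integrate by parts $m$ times, against a polynomial or against $h^{-s}$ with $s\in\{1,2\}$. All boundary terms vanish. It follows that $p$ is orthogonal to polynomials of degree less than $m$ under the weight $h^4(1-h)^\beta$, and that
\[
J_s:=\int_0^1h^{4-s}(1-h)^\beta p(h)\rmd h=\frac{(s)_m}{(5)_m}\int_0^1h^{4-s}(1-h)^{n-m-4}\rmd h .
\]
Evaluating the beta integrals,
\[
J_1=\frac{1}{4\binom{m+4}{4}\binom{n-m}{4}},\qquad J_2=\frac{(m+1)(n-m)}{3}J_1 .
\]
We have $p(0)=1$ and $p'(0)=c_1-m=-m(n-m+1)/5$. Expand one factor of $p$ in $I_3$ and in $I_2$ in powers of $h$. By orthogonality,
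\begin{equation}\label{eq:I2}
I_3=J_1,\qquad I_2=J_2+p'(0)J_1=\frac{n_m}{3}J_1=\frac{2}{\Gamma(n-1)(n-2)(n-3)} .
\end{equation}
So $\E[H]=I_3/I_2=3/n_m$.

Next, the derivative of $h^4(1-h)^{\beta+1}p^2$ integrates to zero, and $(1-h)p'+mp$ has degree less than $m$. Hence $4(I_3-I_4)-(\beta+1)I_4-2mI_4=0$. This says $\E[H^2]/\E[H]=I_4/I_3=4/(n+1)$.

\paragraph{The kernel.}
By the definition of $b_s$, we have $(1-h)^\beta p(h)^2=\sum_sb_s\phi_{s,n-4}(h)$. Apply the identity $\int_t^1\phi_{s,N}=(N+1)^{-1}\sum_{j\le s}\phi_{j,N+1}(t)$ twice. For $t\in[0,1]$ this gives
\begin{align*}
\E[\tau_H(t)]&=\frac1{I_2}\int_t^1(h-t)\sum_sb_s\phi_{s,n-4}(h)\rmd h\\
&=\frac{1}{I_2(n-2)(n-3)}\sum_sb_s\sum_{\ell=1}^{s+1}(s-\ell+2)\phi_{\ell-1,n-2}(t)
=\frac{n-1}{2}\sum_\ell w_\ell\,\phi_{\ell-1,n-2}(t),
\end{align*}
where the last step uses \eqref{eq:I2}. Comparing with \eqref{eq:lag} completes the proof. \qed

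\subsection{Proof of Proposition~\ref{prop:basic}}

Note that $\int\tau_h=1$ and $\int_0^\infty t\,\tau_h(t)\rmd t=h/6$. The first identity gives
\begin{equation}\label{eq:dirichlet}
\|g\|^2-Q(\tau_h)=\iint_{x<y}\big(g(y)-g(x)\big)^2\tau_h(y-x)\rmd x\rmd y .
\end{equation}
If $A$ is nondecreasing with total increase $\Delta$, then $\int\{A(x+t)-A(x)\}\rmd x=t\Delta$ for $t>0$. So the second identity gives
\begin{equation}\label{eq:monotone}
\iint_{x<y}\big(A(y)-A(x)\big)\tau_h(y-x)\rmd x\rmd y=\frac{\Delta h}{6}.
\end{equation}

Part (a) follows from \eqref{eq:grid}, \eqref{eq:dirichlet} and Proposition~\ref{prop:rep}.

For (b), calibration gives $\rankECE^{(m)}(f)=0$ by (a). Conversely, suppose the measure vanishes. The density of $H$ is positive almost everywhere, so $Q(\tau_h)=0$ for almost every $h\in(0,1)$. By \eqref{eq:dirichlet} and the continuity of translation in $L^2$, $Q(\tau_h)\to\|g\|^2$ as $h\to0$. Hence $\lECE(f)=0$.

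For (c), assume $\|r\|_{\mathrm{TV}}<\infty$. Let $A(x)$ be $\one\{x>0\}+\one\{x\ge1\}$ plus twice the variation of $g$ on $(0,1)\cap(-\infty,x]$. As $|g|\le1$, we have $(g(y)-g(x))^2\le A(y)-A(x)$ for $x<y$. Also $\Delta\le2+2\|r\|_{\mathrm{TV}}$. Now use \eqref{eq:dirichlet}, \eqref{eq:monotone} and $\E[H]=3/n_m$. \qed

\section{Proof of results from Section~\ref{sec:compare}}

\subsection{Proof of Lemma~\ref{lem:grid}}

The preimages of the bins under $F^{-1}$ are intervals, with endpoints $0=u_0\le u_1\le\dots\le u_K=1$. On $(0,1)$ write $g=q-z$, where $z=F^{-1}$ and $0\le q\le1$. Extend $z$ by $0$ to the left and by $1$ to the right.

Fix the offset of the grid, and cut its cells into pieces at the points $u_j$. Let $\bar g$ and $\bar z$ be obtained by averaging $g$ and $z$ over each piece. The functions $\bar g$ and $g$ have the same integral over each $[u_{j-1},u_j]$, so $\lbinECE(f)\le\|\bar g\|^2$ by Cauchy--Schwarz. Let $\mathcal D$ be the set of pairs $x<y$ in a common cell. The variance identity within each cell gives
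\begin{equation}\label{eq:anova}
\|\bar g\|^2-\|\Pi_hg\|^2=\frac1h\iint_{\mathcal D}\big(\bar g(y)-\bar g(x)\big)^2\rmd x\rmd y .
\end{equation}
We claim that, for almost every $(x,y)\in\mathcal D$,
\begin{equation}\label{eq:pointwise}
\big(\bar g(y)-\bar g(x)\big)^2\le\#\{j:x<u_j\le y\}+3\big(\bar z(y)-\bar z(x)\big).
\end{equation}
The difference $d=\bar z(y)-\bar z(x)$ lies in $[0,1]$. If no $u_j$ separates $x$ from $y$, the left side is zero. Suppose some $u_j$ does. If both points lie in $(0,1)$, the left side is at most $(1+d)^2\le1+3d$. Otherwise $\bar g$ vanishes at one of them, and the left side is at most $1$. This proves \eqref{eq:pointwise}.

Replacing $\bar z$ by $z$ can only increase the integral over $\mathcal D$ of the right side of \eqref{eq:pointwise}. Indeed, the integral over a pair of distinct pieces is unchanged, and within one piece $z(y)-z(x)\ge0$. Put $A(x)=\#\{j:u_j\le x\}+3z(x)$, which is nondecreasing with total increase $K+4$. Then \eqref{eq:anova} yields
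\[
\lbinECE(f)-\|\Pi_hg\|^2\le\frac1h\iint_{\mathcal D}\big(A(y)-A(x)\big)\rmd x\rmd y .
\]
Average over the offset, and apply \eqref{eq:grid} and \eqref{eq:monotone}. \qed

\subsection{Proof of Theorem~\ref{thm:tanh}}

We compare the kernel of $\rankECE$ with a Laplace kernel, and then bound the latter from below by a mixture of triangular kernels. Both comparisons are between Fourier transforms. With $\hat\kappa(\omega)=\int\kappa(t)e^{-i\omega t}\rmd t$, Plancherel's theorem gives
\begin{equation}\label{eq:plancherel}
Q(\kappa)=\frac1{2\pi}\int|\hat g(\omega)|^2\,\hat\kappa(\omega)\rmd\omega .
\end{equation}
By \eqref{eq:lag}, $\rankECE(f)=Q(\kappa_n)$ with $\kappa_n(t)=\frac{n-1}{2}(1-|t|)_+^{n-2}$. Put $\nu=n-3$.

\begin{lemma}\label{lem:laplace}
For every real $\omega$,
\[
\frac{\nu^2}{\nu^2+\omega^2}\le\hat\kappa_n(\omega)\le\left(\frac{n-1}{n-5}\right)^2\frac{\nu^2}{\nu^2+\omega^2}.
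\]
The first inequality holds for $n\ge4$ and the second for $n\ge6$.
\end{lemma}

\begin{proof}
Since $\hat\kappa_n(0)=1$, assume $\omega\ne0$. Two integrations by parts give
\[
\omega^2\hat\kappa_n(\omega)=(n-1)(n-2)(n-3)\int_0^1(1-t)^{n-4}(1-\cos\omega t)\rmd t .
\]
The right side is at least $\nu^2(n-1)\int_0^1(1-t)^{n-2}(1-\cos\omega t)\rmd t=\nu^2(1-\hat\kappa_n(\omega))$. This proves the first inequality. The right side also equals $(n-1)(n-2)(1-\hat\kappa_{n-2}(\omega))$. Applying the first inequality with $n-2$ in place of $n$ gives $\hat\kappa_n(\omega)\le(n-1)^2/((n-5)^2+\omega^2)$, which implies the second.
\end{proof}

\paragraph{Proof of part (a).}
For $B=0$ the claim is Proposition~\ref{prop:basic}(a). For $B>0$, put $x=B/a$ and $\delta=2x/\nu$, and define
\[
\kappa_*(t)=\frac{\nu\sinh\big(\nu(\delta-|t|)_+\big)}{2(1+\cosh\nu\delta)} .
\]
Direct integration gives
\[
\hat\kappa_*(\omega)=\frac{\cosh\nu\delta-\cos\omega\delta}{\cosh\nu\delta+1}\cdot\frac{\nu^2}{\nu^2+\omega^2}\le\frac{\nu^2}{\nu^2+\omega^2}.
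\]
By \eqref{eq:plancherel} and Lemma~\ref{lem:laplace}, $\rankECE(f)\ge Q(\kappa_*)$.

On $(0,\infty)$ the function $\kappa_*$ is convex and vanishes beyond $\delta$. Its second derivative there is a finite nonnegative measure $\kappa_*''$ on $(0,\delta]$, with an atom at $\delta$, and $\kappa_*(t)=\int(h-|t|)_+\,\kappa_*''(\mathrm dh)$. Thus $\kappa_*=\int\tau_h\,\sigma(\mathrm dh)$ for the nonnegative measure $\sigma(\mathrm dh)=h^2\kappa_*''(\mathrm dh)$. It satisfies
\begin{align*}
\int\sigma(\mathrm dh)&=\hat\kappa_*(0)=\tanh^2x,\\
\int\frac h6\,\sigma(\mathrm dh)&=\int_0^\infty t\,\kappa_*(t)\rmd t=\frac{\sinh2x-2x}{2\nu(1+\cosh2x)}=\frac1{2\nu}\Big(\tanh x-\frac{x}{\cosh^2x}\Big).
\end{align*}
Integrate Lemma~\ref{lem:grid} against $\sigma$, and use $a=(K+4)/(2\nu)$ and $ax=B$:
\[
Q(\kappa_*)\ge B\tanh^2x-a\tanh x+\frac{ax}{\cosh^2x}=B-a\tanh(B/a).
\]

\paragraph{Realizing a step function as a residual.}
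The following construction is used here and in the next proof. Let $g_0$ be a step function on $(0,1)$ with at most $K$ pieces. Let $z_0:(0,1)\to[0,1]$ be nondecreasing, with $0\le z_0+g_0\le1$. For $U$ uniform and $\eta\in(0,1)$, set
\begin{equation}\label{eq:realize}
Z=(1-\eta)z_0(U)+\eta U,\qquad Y\mid U\sim\mathrm{Ber}\big(z_0(U)+g_0(U)\big).
\end{equation}
Then $Z$ is strictly increasing in $U$, hence nonatomic, and $|g-g_0|\le\eta$ almost everywhere. Choose a $K$-partition that separates the images of the pieces of $g_0$. As $\eta\to0$, $\lbinECE(f)\to\|g_0\|^2$, and each $Q(\kappa)$ tends to its value $Q_0(\kappa)$ at $g=g_0$.

\paragraph{Proof of part (b).}
Now put $J=K-2$, $\delta=4B/J$ and $\theta=\tanh(\nu\delta/2)$, so that $e^{-\nu\delta}=(1-\theta)/(1+\theta)$. On $[0,\delta)$ define
\[
s(t)=\frac12,\qquad v(t)=\frac12-\frac{1+\theta}{2}e^{-\nu t}.
\]
Extend both functions by $s(t+\delta)=-s(t)$ and $v(t+\delta)=-v(t)$. Since $v(0)=-\theta/2$ and $v(\delta-)=\theta/2$, the function $v$ is continuous and has a zero $t_0\in(0,\delta)$. Also $v+v'/\nu=s$ almost everywhere.

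Let $g_0(u)=s(t_0+u)$ and $v_0(u)=v(t_0+u)$ for $0<u<J\delta=4B$, and let both vanish elsewhere. Then $g_0$ has at most $J+2=K$ pieces in $(0,1)$, and $\|g_0\|^2=B$. We realize it by \eqref{eq:realize} with $z_0=1/2$.

Because $v(t_0)=v(t_0+J\delta)=0$, the function $v_0$ is Lipschitz on $\R$ and $g_0=v_0+v_0'/\nu$. Therefore $|\hat g_0|^2=(1+\omega^2/\nu^2)|\hat v_0|^2$, and
\begin{align*}
\frac1{2\pi}\int\frac{\nu^2|\hat g_0|^2}{\nu^2+\omega^2}\rmd\omega
&=\|v_0\|^2=\|g_0\|^2-\frac{\|v_0'\|^2}{\nu^2}\\
&=B-J\frac{(1+\theta)^2}{4}\int_0^\delta e^{-2\nu t}\rmd t=B-\frac{J\theta}{2\nu}.
\end{align*}
With $a'=J/(2\nu)$, this equals $B-a'\tanh(B/a')=\int_0^B\tanh^2(b/a')\rmd b$. By concavity, $\tanh(b/a')\le(a/a')\tanh(b/a)$. The last integral is thus at most $(a/a')^2\{B-a\tanh(B/a)\}$. Since $a/a'=(K+4)/(K-2)$, the upper bound in Lemma~\ref{lem:laplace} gives the required bound on $Q_0(\kappa_n)$. \qed

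\subsection{Proof of Theorem~\ref{thm:order}}

The inequality follows by taking $h=H$ in Lemma~\ref{lem:grid} and applying Proposition~\ref{prop:rep}.

For sharpness, let $K$ be even and divide $(0,1)$ into $K$ equal intervals. On the first $K-1$ of them, let $z_0=0$ and let $g_0$ take the values $1,0,1,\dots,1$. On the last, let $z_0=1$ and $g_0=-1$. As a function on $\R$, $g_0$ has $K$ jumps of size $1$ and one jump of size $2$. Its squared jumps sum to $K+4$.

For $h\le1/K$, two points at distance less than $h$ straddle at most one jump. So \eqref{eq:dirichlet} gives $\|g_0\|^2-Q_0(\tau_h)=(K+4)h/6$. For larger $h$ this difference is nonnegative. Along the laws \eqref{eq:realize}, the limit of $\lbinECE(f)-\rankECE^{(m)}(f)$ is therefore at least
\[
\frac{K+4}{6}\E\big[H\one\{H\le1/K\}\big]\ge\frac{K+4}{6}\big(\E[H]-K\E[H^2]\big)=\frac{K+4}{2n_m}\Big(1-\frac{4K}{n+1}\Big).
\]
This proves the second claim. \qed

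\subsection{Proof of Theorem~\ref{thm:lower}}

We hide a few miscalibrated cells among calibrated ones. We then move between two priors on these cells. The mean ECE changes along the way, while the variance bound forces the mean of $T$ to stay almost fixed.

For $\lambda=(\lambda_0,\lambda_1)\in[0,\infty)^2$, write $|\lambda|=\lambda_0+\lambda_1$ and $\varphi(\lambda)=(\lambda_1-\lambda_0)^2/(4|\lambda|)$, with $\varphi(0)=0$. Let $\mathsf P_\lambda$ be the law of two independent Poisson variables with means $\lambda_0$ and $\lambda_1$.

\begin{lemma}\label{lem:priors}
Let $L\ge2$ be an integer, and put $M=L/16$, $\gamma=1/(64L)$ and $\lambda_*=(M,M)$. There are finitely supported probability measures $\mu_0,\mu_1$ on $[0,M]^2$ such that
\[
\int|\lambda|\rmd\mu_0\le\gamma,\qquad\int|\lambda|\rmd\mu_1\le\gamma,\qquad\int\varphi\rmd(\mu_1-\mu_0)=\frac\gamma8 .
\]
Moreover, under $\mathsf P_{\lambda_*}$ the function $\psi=\int(\mathrm d\mathsf P_\lambda/\mathrm d\mathsf P_{\lambda_*})\,(\mu_1-\mu_0)(\mathrm d\lambda)$ has mean zero and second moment at most $4e^{-L}$.
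\end{lemma}

The lemma is proved in Appendix~\ref{app:priors}. Put $\chi=1+n\vep^2$ and $L=\lceil2\log\chi\rceil+80$. We may assume $S\le1$. We may also assume that $n\ge n_0$ for a universal $n_0$. Indeed, a statistic of fewer observations is also a statistic of $n_0$ observations, and the result for $n_0$ then bounds $S$ below by a universal constant. Since $L\le2\log(1+n)+81$, we can choose $n_0$ so that
\begin{equation}\label{eq:n0}
L\le n\qquad\text{and}\qquad4ne^{-n/4}\le\frac1{4096L}.
\end{equation}

\paragraph{Step 1: a family of laws.}
Set
\[
J=\min\Big\{\Big\lfloor\frac{K-1}{2}\Big\rfloor,\ nL\Big\},\qquad G=\Big\lceil\frac n{JL}\Big\rceil,\qquad\theta=\frac n{2JLG}\le\frac12 .
\]
Fix $\eta\in(0,1/2)$, and divide $[\frac12-\eta,\frac12+\eta]$ into $1+JG$ intervals, called cells. A configuration $\xi$ assigns a pair of rates $\lambda^{(i)}$ to each cell $i$. The first cell always has rates $(n,n)$. The others form $J$ groups of $G$ cells.

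For $s\in[0,1]$, draw $\xi$ by treating the groups independently, as follows. With probability $\theta$ a group is a \emph{reference group}, and all its cells have rates $\lambda_*$. Otherwise, one uniformly chosen cell has rates drawn from $(1-s)\mu_0+s\mu_1$, and the rest have rates $\lambda_*$. We record the set $\cR$ of reference groups as part of $\xi$, and write $\E^s$ for expectation over $\xi$.

Let $\Lambda=\sum_i|\lambda^{(i)}|\ge2n$ and $D=\sum_i\varphi(\lambda^{(i)})$. A group contributes $2M(G-1)$ to $\Lambda$, plus a variable in $[0,2M]$ with mean at most $2M\theta+\gamma$. Hence
\[
\E^s[\Lambda]-2n\le J\{2M(G-1)+2M\theta+\gamma\}\le\frac n8+\frac n{16}+\frac n{64}\le\frac n4 .
\]
The variance of $\Lambda$ is then at most $2M\cdot n/4\le n^2/32$. Consequently
\begin{equation}\label{eq:prior}
\E^s[\Lambda^2]\le9n^2,\qquad\E^1[D]-\E^0[D]=\frac{J(1-\theta)\gamma}{8}\ge\frac J{1024L}.
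\end{equation}

Given $\xi$, generate $(Y,Z)$ by choosing cell $i$ and label $y$ with probability $\lambda_y^{(i)}/\Lambda$, and then drawing $Z$ uniformly in that cell. Write $\E_\xi$ for expectation under this law. The function $r_0(z)=\E_\xi[Y\mid Z=z]-\frac12$ is constant on each cell, and $\E_\xi[r_0(Z)^2]=D/\Lambda$. It is nonzero on at most $J$ cells. As $2J+1\le K$, some $K$-partition makes $r_0(Z)$ almost surely constant on each bin. Since $|r(Z)-r_0(Z)|\le\eta$, both $\lECE(f)$ and the binned error of this partition are within $2\eta$ of $D/\Lambda$. The hypothesis on $T$ gives
\begin{equation}\label{eq:biasT}
\big|\E_\xi[T]-D/\Lambda\big|\le S+2\eta,\qquad|\E_\xi[T]|\le2 .
\end{equation}

\paragraph{Step 2: Poisson sampling.}
Take an infinite i.i.d.\ sequence from this law and an independent $N\sim\mathrm{Poisson}(\Lambda)$. Evaluate $T$ on the first $n$ observations, and put $N'=N\one\{N\ge n\}$. Then $N'T$ is a function of the first $N$ observations. Let $C_i$ be the pair of label counts in cell $i$ among these $N$ observations. The $C_i$ are independent, with laws $\mathsf P_{\lambda^{(i)}}$.

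Given all the counts, the law of the first $N$ observations does not depend on $\xi$. So $\widetilde T=\E_\xi[N'T\mid(C_i)_i]$ is one function of the counts, common to all $\xi$. Since $\Lambda\ge2n$, the Chernoff bound gives $\P(N<n)\le e^{-n/4}$. By independence and \eqref{eq:biasT},
\begin{equation}\label{eq:bias}
\big|\E_\xi[\widetilde T]-D\big|\le\Lambda(S+2\eta)+2ne^{-n/4}.
\end{equation}
Also $\E_\xi[N'^2]\le2\Lambda^2$, and $\Var_\xi(N')\le\E_\xi[(N'-\Lambda)^2]\le\Lambda+\Lambda^2e^{-n/4}\le2\Lambda^2/n$. Hence
\begin{equation}\label{eq:var}
\Var_\xi(\widetilde T)\le\E_\xi[N'^2]\Var_\xi(T)+\Var_\xi(N')\,\E_\xi[T]^2\le\frac{8\Lambda^2\chi}{n}.
\end{equation}

\paragraph{Step 3: the mean of $\widetilde T$ barely moves.}
The function $\Psi(s)=\E^s\E_\xi[\widetilde T]$ is a polynomial in $s$. Let $\bar\psi_j$ be the average of $\psi(C_i)$ over the cells of group $j$. After averaging over $\xi$, the groups of counts are independent. The law of the counts in group $j$ has derivative $(1-\theta)\bar\psi_j\,\mathsf P_{\lambda_*}^{\otimes G}$ with respect to $s$, and $\mathsf P_{\lambda_*}^{\otimes G}$ is their law given $j\in\cR$. The product rule therefore gives
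\[
\Psi'(s)=(1-\theta)\sum_{j=1}^J\E^s\big[\E_\xi[\widetilde T\bar\psi_j]\ \big|\ j\in\cR\big]
=\frac{1-\theta}{\theta}\,\E^s\E_\xi\Big[\widetilde T\sum_{j\in\cR}\bar\psi_j\Big].
\]
For fixed $\xi$, the inner sum has mean zero and variance at most $4e^{-L}|\cR|/G$, by Lemma~\ref{lem:priors}. The inner expectation is thus a covariance. Apply Cauchy--Schwarz under $\E_\xi$ and then under $\E^s$, using \eqref{eq:var}, \eqref{eq:prior} and $\E^s|\cR|=J\theta$:
\[
|\Psi'(s)|\le\frac1\theta\sqrt{\frac{32\chi e^{-L}}{nG}}\,\sqrt{9n^2J\theta}=24J\sqrt{\chi Le^{-L}}\le\frac J{4096L}.
\]
The last step holds because $\chi\le e^{L/2}$ and $24\cdot4096\,L^{3/2}e^{-L/4}\le1$ for $L\ge80$.

\paragraph{Step 4: conclusion.}
Average \eqref{eq:bias} at $s=0$ and at $s=1$. With \eqref{eq:prior}, Step 3 and \eqref{eq:n0},
\[
\frac J{1024L}\le|\Psi(1)-\Psi(0)|+6n(S+2\eta)+4ne^{-n/4}\le\frac J{2048L}+6n(S+2\eta).
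\]
Letting $\eta\to0$ gives $S\ge J/(12288\,nL)$. The theorem follows, since $J\ge\min\{K/4,nL\}$ and $L\le83\log(e+n\vep^2)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:priors}}\label{app:priors}

Rescale the Chebyshev polynomial of degree $L-1$ to $[\gamma,M]$, and let $x_1<\dots<x_L$ be the points where it equals $\pm1$. Let $\alpha_i$ be the value at $0$ of the Lagrange basis polynomial for $x_i$. Then
\[
\sum_i\alpha_i=1,\qquad\sum_i\alpha_ix_i^d=0\quad(1\le d\le L-1).
\]
As $0<x_1$, the $\alpha_i$ alternate in sign. So $\sum_i|\alpha_i|$ is the absolute value at $0$ of the rescaled Chebyshev polynomial. Since $\gamma/M=(2L)^{-2}$,
\[
\sum_i|\alpha_i|=\cosh\Big((L-1)\log\frac{2L+1}{2L-1}\Big)\le\cosh1<2 .
\]
Define the signed measure
\[
\zeta=\sum_{i=1}^L\frac{\gamma\alpha_i}{2x_i}\Big(\tfrac12\delta_{(x_i,0)}+\tfrac12\delta_{(0,x_i)}-\delta_{(x_i/2,\,x_i/2)}\Big).
\]
Its positive and negative parts have the same mass $\sum_i\gamma|\alpha_i|/(2x_i)\le1$. Complete them to probability measures $\mu_1$ and $\mu_0$ by adding equal atoms at the origin. Both give $|\lambda|$ the mean $\gamma\sum_i|\alpha_i|/2\le\gamma$, and $\int\varphi\rmd\zeta=\gamma\sum_i\alpha_i/8=\gamma/8$.

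The $i$th bracket integrates a monomial of degree $d$ to a multiple of $x_i^d$. The multiple does not depend on $i$, and it is zero for $d\le1$. Hence $\zeta$ annihilates every polynomial of degree at most $L$. In particular, $\psi$ has mean zero. Its second moment is
\[
\iint\exp\Big(\frac{\langle\lambda-\lambda_*,\lambda'-\lambda_*\rangle}{M}\Big)\zeta(\mathrm d\lambda)\zeta(\mathrm d\lambda').
\]
The exponent is at most $2M$ in absolute value, and $\zeta$ has total variation at most $2$. The terms of degree at most $L$ in the exponential series integrate to zero. The second moment is therefore at most
\[
4\sum_{d>L}\frac{(2M)^d}{d!}\le4e^{-2L}\exp(2e^2M)\le4e^{-L}.
\]
This proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

Averaging a randomized statistic over its auxiliary randomness preserves its mean and does not increase its variance. So the lower bound follows from Theorem~\ref{thm:lower}.

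For the upper bound, the hypotheses force $n\ge9$, and the stated $m$ satisfies $0\le m\le\frac1{10}\log n\le(n-4)/2$. By Proposition~\ref{prop:conc}, $\hatrank^{(m)}(f)$ has variance at most $9e^{10m}/n\le\vep^2$. By Proposition~\ref{prop:basic}(a), its mean lies in $[0,\lECE(f)]$. Theorem~\ref{thm:order} and \eqref{eq:nm} then bound the correction by
\[
\min\Big\{1,\frac{5(K+4)}{2(m+3)n}\Big\}.
\]
Finally, $m+3\ge1+\frac1{10}\log(n\vep^2)\ge\frac1{10}\log(e+n\vep^2)$. \qed

\end{document}
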